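\documentclass[10pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\setenumerate{label=(\arabic*)}
\usepackage[hidelinks]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\HS}{\mathbb{S}}
\newcommand{\HP}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Norm}[1]{\lVert #1\rVert}
\newcommand{\muav}{\mu^2_{\mathrm{av}}}
\DeclareMathOperator{\Gram}{Gram}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator*{\mean}{\mathbb{E}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\title{A universal lower bound for the average condition number\\ of the eigenpairs of a tensor}
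\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A\in(\C^n)^{\otimes(d+1)}$ with $n,d\geq 2$. Let $N$ be the number of coefficients of the polynomial system $AX^d$, which we scale to have norm one. The cost of Breiding's homotopy method is governed by the squared condition number, averaged over the eigenpairs. For random $A$ this average has expectation $\cO(nN/d)$. We prove that it is at least $N/(250nd)$ for \emph{every} nondegenerate $A$. The order of this bound is optimal when $n$ or $d$ is fixed. Consequently, if the step size rule of the method is kept, no start tensor and no path removes the factor $N$ from the number of steps, averaged over the start eigenpairs. We also prove the analogous bound on condition numbers for square systems of forms of equal degree in any number of variables.
\end{abstract}

\section{Introduction}
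A tensor $A\in(\C^n)^{\otimes(d+1)}$ defines a system $f(X)=AX^d$ of $n$ forms of degree $d$ in $n$ variables. A nonzero vector $v$ is an \emph{eigenvector} of $A$, or of $f$, if $f(v)=\lambda v$ for some $\lambda\in\C$ \cite{Lim,Qi}. Eigenvectors are counted as points of $\HP(\C^n)$, and a generic tensor has
\[
\cE:=\frac{d^n-1}{d-1}
\]
of them \cite{CS}. Throughout, $n,d\geq2$. We write $\cH$ for the space of forms of degree $d$ in $n$ variables, $\HS(\cH^n)$ for the unit sphere of the Bombieri-Weyl norm, and $N=\dim\cH^n=n\binom{n+d-1}{d}$.

Breiding \cite{Breiding}, building on the matrix case \cite{ABBCS}, gave a homotopy method that approximates an eigenpair of a random $f\in\HS(\cH^n)$ in an expected number of $\cO(dn^{5/2}N)$ Newton steps. The length of a step is proportional to the inverse square of a condition number, and the factor $N$ comes from the expectation of that square. Since $N$ is not polynomial in $n$ and $d$, one would like to remove it. Natural attempts are to start from a specially designed tensor, to follow a path through well-conditioned tensors, or to restrict to structured inputs. We show that none of this helps for a typical eigenpair.

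\begin{thm}[Informal version of Theorem \ref{main}]
No tensor is much better conditioned than a random one: averaged over the eigenpairs, the squared condition number can be smaller by a factor of at most $\cO(n^2)$.
\end{thm}

The question of how well-conditioned an instance can be has been answered in two neighbouring cases. For matrices, Beltr\'an, B\'etermin, Grabner and Steinerberger \cite{BBGS} found the asymptotically smallest value of the worst eigenvector condition number. They reduce to diagonal matrices by the Schur decomposition and then solve a packing problem in the plane. For one polynomial of degree $d$ in one variable the question goes back to Shub and Smale \cite{SS}. Beltr\'an, Etayo, Marzo and Ortega-Cerd\`a \cite{BEMO} showed that the optimal order of the normalized condition number is $\sqrt d$, and Etayo \cite[Corollary 3.7]{Etayo} gave the lower bound for the geometric mean over the zeros. These proofs factor the polynomial and use logarithmic energy on the sphere.

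Tensors and polynomial systems have neither a Schur decomposition nor a factorization. Good start systems have been searched for experimentally \cite{Leykin}. The only lower bound for all tensors that we know of is $\mu\geq 1/(2d)$ from \cite[Lemma 4.6]{Breiding}, which does not grow with $N$.

We now fix the definitions. As in \cite{Breiding}, put $\cF_f(X,\ell)=f(X)-\ell^{d-1}X$ and call a zero $(v,\eta)\in\HP(\C^n\times\C)$ of $\cF_f$ with $v\neq0$ an \emph{h-eigenpair}. For $\Norm f=\Norm v=1$ its condition number is
\[
\mu(f,v,\eta)=\big\lVert\big(\D_{(v,\eta)}\cF_f|_{(v,\eta)^\perp}\big)^{-1}\big\rVert .
\]
We call $f$ \emph{nondegenerate} if it has exactly $d^n-1$ h-eigenpairs and the derivative of $\cF_f$ has rank $n$ at each of them. This holds outside a proper subvariety of $\cH^n$ \cite[Section 3]{Breiding}. For such $f$ let $\muav(f)$ be the mean of $\mu^2$ over the h-eigenpairs. The main estimate of \cite{Breiding} (Propositions 4.5 and 6.3 there) is
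\begin{equation}\label{upper}
\mean_{f\sim\mathrm{Unif}\,\HS(\cH^n)}\muav(f)<\frac{80\,nN}{d}.
\end{equation}

Our bound holds already for the condition number of the eigenvector alone. For $f(v)=\lambda v$ with $\Norm v=1$ let $\Pi_v$ be the orthogonal projection onto $v^\perp$ and put
\[
B(f,v):=\Pi_v(\D_vf-\lambda I)|_{v^\perp}.
\]
We call $v$ \emph{regular} if $B(f,v)$ is invertible, and then write $\nu(f,v):=\Norm{B(f,v)^{-1}}$. We have $\nu\leq\mu$; see Lemma \ref{compare}. The following theorem is proved at the end of Section \ref{sec:main}.

\begin{thm}\label{main}
Let $f\in\HS(\cH^n)$ be arbitrary. Let $Z$ be a nonempty set of regular eigenvectors of $f$ and put $\beta:=\abs Z/\cE$. Then
\[
\Big(\prod_{v\in Z}\nu(f,v)^2\Big)^{1/\abs Z}\;\geq\;\frac{\beta^3}{250}\,\frac{N}{nd}.
\]
For each $\varepsilon>0$ the factor $\beta^3/250$ can be replaced by $c_\varepsilon\beta^{1+\varepsilon}$, where $c_\varepsilon>0$ depends only on $\varepsilon$. In particular, every nondegenerate $f\in\HS(\cH^n)$ satisfies
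\[
\muav(f)\geq\frac{N}{250\,nd}.
\]
\end{thm}

Because $Z$ is arbitrary, the large average is not caused by a few bad eigenvectors. For every $t>0$, at most $(250t)^{1/3}\cE$ eigenvectors have $\nu^2\leq tN/(nd)$.

To state the consequence for homotopy methods, let $(f_s)_{0\leq s\leq L}$ be a piecewise $C^1$ path of nondegenerate systems in $\HS(\cH^n)$, parametrized by arc length. Each eigenvector $v$ of $f_0$ continues to an eigenvector $v_s$ of $f_s$. Let $K_\delta(v)$ be the least $K$ for which there is a subdivision $0=s_0<\dots<s_K=L$ with
\begin{equation}\label{steps}
s_{i+1}-s_i\leq\frac{\delta}{\nu(f_{s_i},v_{s_i})^2}\qquad\text{for all } i.
\end{equation}

\begin{thm}\label{homotopy}
For every such path, every $0<\delta\leq1/(18d^2)$ and every set $Z$ of $\beta\cE>0$ eigenvectors of $f_0$ we have
\[
\frac1{\abs Z}\sum_{v\in Z}K_\delta(v)\geq\frac{\beta^3NL}{500\,\delta\,nd}.
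\]
In particular, let $f,g\in\HS(\cH^n)$, $g\neq\pm f$, be such that the geodesic from $g$ to $f$ consists of nondegenerate systems, and let $L$ be its length. Then the algorithm EALH of \cite{Breiding} makes at least $dNL/(5\sqrt n)$ iterations, on average over the h-eigenpairs of $g$.
\end{thm}

\begin{rem}
Theorem \ref{homotopy} is about the step size rule \eqref{steps}. It is not a lower bound for all algorithms. It does not cover a path designed for one particular solution, as in \cite{BS}, or step sizes based on other quantities, as in \cite{CET,Lairez}.
\end{rem}

The proof also extends the lower bound of \cite{BEMO,Etayo} to any number of variables, with a slightly smaller constant in the case treated there. For a system $g$ of $m$ forms of degree $d$ in $m+1$ variables and a simple zero $\zeta$ of norm one, the Shub-Smale condition number is $\mu_{\mathrm{norm}}(g,\zeta)=\sqrt d\,\Norm g\,\Norm{(\D_\zeta g|_{\zeta^\perp})^{-1}}$.

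\begin{thm}\label{systems}
For every such system $g$ and every nonempty set $Z\subset\HP(\C^{m+1})$ of simple zeros of $g$,
\[
\Big(\prod_{\zeta\in Z}\mu_{\mathrm{norm}}(g,\zeta)^2\Big)^{1/\abs Z}\geq\frac1{4e}\,\frac{\abs Z}{d^m}\binom{m+d}{m}.
\]
Hence $g$ has at most $4e\,m!\,t^2$ zeros with $\mu_{\mathrm{norm}}\leq t$, whatever its degree.
\end{thm}

Let us explain the idea. If $\Norm f=1$, the mean of $\Norm{f(x)}^2$ over the unit sphere of $\C^n$ is only $n/N$. At a typical point $f$ is therefore small, and so is its derivative. The difficulty is that eigenvectors need not be typical points. A linear change of coordinates can move all of them into an arbitrarily small cap, and $f$ may be large there.

We do not try to locate the eigenvectors. Instead we multiply the defining equations with each other and obtain many polynomials of very high degree. Their Taylor coefficients at the eigenvectors form a block triangular matrix, whose determinant is a power of $\prod_v\det B(f,v)$ up to a unit. These polynomials span a fixed proportion of all polynomials of their degree, so their span cannot be concentrated on the small set where $f$ is large. This makes their Gram determinant small, and comparing the two determinants gives the theorem. The scheme is that of interpolation determinants in transcendence theory \cite{Laurent}. Gram determinants for weights that grow with the degree are a standard tool in pluripotential theory \cite{BB}. We need no results from either field.

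\subsection{How sharp the bound is}
The next proposition is proved in Section \ref{sec:sharp}.

\begin{prop}\label{sharp}
\begin{enumerate}
\item The system $f=n^{-1/2}(X_1^d,\dots,X_n^d)$ is nondegenerate, and all its h-eigenpairs satisfy $\mu^2\leq n^d\leq d\cdot d!\,\frac N{nd}$.
\item For $f$ uniform in $\HS(\cH^n)$ we have $\mean\muav(f)\geq \frac{n(N-1)}{4d}$.
\item In Theorem \ref{main} the factor $\beta^3/250$ cannot be replaced by $c\beta^a$ with constants $c>0$ and $a<1$.
\end{enumerate}
\end{prop}

By (2), the estimate \eqref{upper} is sharp up to an absolute constant. Theorem \ref{main}, part (1) and \eqref{upper} give
\[
\frac{N}{250\,nd}\;\leq\;\inf_f\muav(f)\;\leq\;\min\Big\{n^d,\frac{80\,nN}{d}\Big\},
\]
where the infimum is over nondegenerate $f\in\HS(\cH^n)$. So the infimum has order $n^d$ for fixed $d$ and order $d^{n-2}$ for fixed $n$. For fixed $d$ the diagonal tensor beats a random tensor by a factor of order $n^2$, and no tensor gains more. When $n$ and $d$ both grow, we determine the infimum only up to a factor $\cO(n^2)$.

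\subsection{Organization}
Section \ref{sec:prelim} collects facts about norms of polynomials, and Section \ref{sec:geometry} compares the condition numbers. In Section \ref{sec:main} we state two determinant inequalities and deduce Theorems \ref{main} and \ref{systems}. Section \ref{sec:aux} provides two lemmas, from which the inequalities are derived in Section \ref{sec:proofs}. The last two sections prove Theorem \ref{homotopy} and Proposition \ref{sharp}.

\section{Preliminaries and Notation}\label{sec:prelim}
We abbreviate
\[
m:=n-1,\qquad h:=\dim\cH=\binom{m+d}{d}=\frac Nn .
\]
The hermitian product on $\C^n$ is $\langle x,y\rangle=x^T\overline y$. Integrals over the unit sphere $\HS\subset\C^n$ are taken with respect to the uniform probability measure. For each point of $\HP(\C^n)$ that we consider, we fix a representative $v\in\HS$ and identify $v^\perp$ with $\C^m$ by an orthonormal basis.

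The Bombieri-Weyl norm of a form $P=\sum_\alpha p_\alpha X^\alpha$ of degree $k$ is given by $\Norm P^2=\sum_\alpha\abs{p_\alpha}^2\alpha!/k!$. For a system the squared norms of the components are added. This norm is unitarily invariant \cite[Theorem 16.3]{BC}. Integrating monomials gives
\begin{equation}\label{L2}
\int_\HS\abs P^2=\binom{m+k}{m}^{-1}\Norm P^2 .
\end{equation}
Write $[z^\alpha]$ for the coefficient of $z^\alpha$. For $v\in\HS$, $z\in v^\perp$ and $\alpha\in\mathbb N^m$ we have
\begin{equation}\label{coeff}
\big\lvert[z^\alpha]P(v+z)\big\rvert^2\leq\frac{k^{\abs\alpha}}{\alpha!}\,\Norm P^2 .
\end{equation}
Indeed, by unitary invariance we may take $v=e_1$ and the standard basis of $e_1^\perp$. The coefficient is then zero or one of the coefficients of $P$, and $k!/(k-\abs\alpha)!\leq k^{\abs\alpha}$.

For $f\in\cH^n$ and $v\in\HS$ we use the bounds \cite[Chapter 16]{BC}
\begin{equation}\label{derivs}
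\Norm{f(v)}\leq\Norm f,\qquad\Norm{\D_vf}\leq d\Norm f,\qquad\Norm{\D^2_vf}\leq d(d-1)\Norm f .
\end{equation}
In particular, the eigenvalue of a unit eigenvector satisfies $\abs\lambda\leq\Norm f$.

The geometric mean of the $j$ largest factors of $q!$ is at least $(q!)^{1/q}\geq q/e$. Therefore
\begin{equation}\label{factorial}
\frac{(q-j)!}{q!}\leq\Big(\frac eq\Big)^j\qquad\text{for } 0\leq j\leq q .
\end{equation}

Finally, $\Gram(P_i)$ denotes the determinant of the Gram matrix of a finite family $(P_i)$ in a hermitian space.

\section{Eigenvectors and h-eigenpairs}\label{sec:geometry}
The map $B(f,v)$ is the derivative at $z=0$ of the equations which say that $v+z$, $z\in v^\perp$, is an eigenvector. So a regular eigenvector is isolated, and it continues smoothly under small perturbations of $f$. The singular values of $B(f,v)$ do not depend on the unit representative $v$.

\begin{lemma}\label{compare}
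Let $f\in\HS(\cH^n)$.
\begin{enumerate}
\item Let $(v,\eta)$ be an h-eigenpair with $\Norm v=1$. Then $\D_{(v,\eta)}\cF_f$ has rank $n$ if and only if $v$ is regular and $\eta^{d-2}\neq0$. In this case $\nu(f,v)\leq\mu(f,v,\eta)$.
\item If $f$ is nondegenerate, it has exactly $\cE$ eigenvectors. They are regular, and each belongs to $d-1$ h-eigenpairs.
\item In general, $f$ has at most $\cE$ regular eigenvectors.
\end{enumerate}
\end{lemma}
\begin{proof}
With $\lambda=\eta^{d-1}$ we have
\begin{equation}\label{jacobian}
\D_{(v,\eta)}\cF_f(\dot v,\dot\eta)=(\D_vf-\lambda I)\dot v-(d-1)\eta^{d-2}\dot\eta\,v .
\end{equation}
This map vanishes on $(v,\eta)$. On the complement $v^\perp\times\C$ it is block triangular with diagonal blocks $B(f,v)$ and $-(d-1)\eta^{d-2}$. This gives the rank criterion. By Euler's identity $(\D_vf-\lambda I)v$ is a multiple of $v$. So if \eqref{jacobian} equals $y\in v^\perp$, then $B(f,v)\Pi_v\dot v=y$, and $\Norm{(\dot v,\dot\eta)}\geq\Norm{B(f,v)^{-1}y}$. This proves (1).

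The h-eigenpairs over an eigenvector correspond to the solutions of $\eta^{d-1}=\lambda$. For nondegenerate $f$ there are $d-1$ of them by (1), which gives (2). Part (3) follows from (2), because regular eigenvectors persist under perturbation and nondegenerate systems are dense.
\end{proof}

\section{Two determinant inequalities}\label{sec:main}
For a nonempty set $Z$ of regular eigenvectors of $f$ we define
\[
\Delta(f,Z):=\prod_{v\in Z}\abs{\det B(f,v)}^{\frac{2}{m\abs Z}} .
\]
This is the geometric mean of all squared singular values of all the $B(f,v)$. Since $1/\nu(f,v)$ is the smallest singular value of $B(f,v)$,
\begin{equation}\label{nuDelta}
\Big(\prod_{v\in Z}\nu(f,v)^2\Big)^{1/\abs Z}\geq\frac1{\Delta(f,Z)} .
\end{equation}
So we need upper bounds for $\Delta$. The first comes from an inequality for arbitrary, possibly overdetermined, systems. Put
\[
c_m:=\Big(1+\frac1m\Big)(m+1)^{1/m}.
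\]
This sequence decreases from $c_1=4$ to the limit $1$, and $c_8<3/2$.

\begin{prop}\label{first}
Let $G$ be a finite tuple of forms of degree $b\geq1$ in $m+1$ variables. Let $Z$ be a finite nonempty set of projective zeros $v$ of $G$ at which $\D_vG|_{v^\perp}$ is injective, and let $J(v)$ be the product of the $m$ singular values of this map. Then
\[
\prod_{v\in Z}J(v)^{\frac2{m\abs Z}}\leq e\,c_m\,\frac{b^{m+1}}{\abs Z}\int_\HS\Norm{G(x)}^2 .
\]
\end{prop}

The proof is given in Section \ref{sec:first}. The eigenvectors of $f$ are the zeros of the forms $X_if_j-X_jf_i$, which have degree $d+1$. The extra degree costs a factor $(1+1/d)^m$, and this is too much when $n$ is much larger than $d$. For that range we keep the eigenvalue as a variable. This leads to the second inequality, proved in Section \ref{sec:second}.

\begin{prop}\label{second}
Let $f\in\HS(\cH^n)$, let $Z$ be a nonempty set of regular eigenvectors of $f$, and put $\beta':=(d-1)\abs Z/d^n$. Then
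\[
\Delta(f,Z)\leq e^{1+R}\,(\beta')^{-1-\theta}\,\frac dh,
\]
where
\[
R:=\frac1m\Big(\log(4m^2)+(m+2)\log\big(1+\tfrac2m\big)+\frac{\log(4mh)}{d-1}\Big),\qquad
\theta:=\frac1m\Big(1+\frac d{d-1}\log(4mh)\Big).
\]
\end{prop}

We can now deduce the theorems on condition numbers.

\begin{proof}[Proof of Theorem \ref{systems}]
We have $\mu_{\mathrm{norm}}(g,\zeta)^2\geq d\Norm g^2J(\zeta)^{-2/m}$. Apply Proposition \ref{first} to $G=g$ and use \eqref{L2} and $c_m\leq4$. For the last claim let $Z$ be the set of zeros with $\mu_{\mathrm{norm}}\leq t$ and use $\binom{m+d}m\geq d^m/m!$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Note that $d/h=nd/N$, and that $\beta\leq1$ by Lemma \ref{compare}. By \eqref{nuDelta}, the first assertion follows from
\begin{equation}\label{goal}
\Delta(f,Z)\leq250\,\beta^{-3}\,\frac dh .
\end{equation}

Let $G=X\wedge f=(X_if_j-X_jf_i)_{i<j}$. On $\HS$ we have $\Norm{G(x)}\leq\Norm{f(x)}$, so $\int_\HS\Norm{G(x)}^2\leq1/h$ by \eqref{L2}. If $f(v)=\lambda v$ and $z\in v^\perp$, then
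\[
\D_vG\,z=z\wedge\lambda v+v\wedge\D_vf\,z=v\wedge B(f,v)z ,
\]
and this has the same norm as $B(f,v)z$. Hence $J(v)=\abs{\det B(f,v)}$. Moreover $\abs Z=\beta\cE\geq\beta d^{m-1}(d+1)$. Proposition \ref{first} with $b=d+1$ gives
\begin{equation}\label{minors}
\Delta(f,Z)\leq e\,c_m\Big(1+\frac1d\Big)^m\beta^{-1}\,\frac dh .
\end{equation}

Suppose that $m<4d$. If $m\leq7$, the constant in \eqref{minors} is at most $4e(3/2)^7<250$. If $m\geq8$, it is at most $\frac32e^5<250$. So \eqref{goal} holds.

Suppose now that $m\geq4d$, so that $m\geq8$. For $d=2$ we have $4mh=2m(m+1)(m+2)$, and increasing $d$ by one multiplies $h$ by at most $m+1$. Thus $4mh\leq(2m(m+1)(m+2))^{d-1}$ for all $d\geq2$, and
\[
R\leq\frac{\log\big(8m^3(m+1)(m+2)\big)}m+\Big(1+\frac2m\Big)\log\Big(1+\frac2m\Big).
\]
The right-hand side decreases for $m\geq 8$ and is less than $1.9$ at $m=8$. Next, $h\leq(e(m+d)/d)^d$ shows that
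\begin{equation}\label{theta}
\theta\leq\frac1m+\frac d{d-1}\Big(\frac{\log(4m)}m+\frac{1+\log(1+x)}x\Big),\qquad x:=\frac md .
\end{equation}
If $d\geq3$, then $m\geq12$ and $x\geq4$, and \eqref{theta} gives $\theta<1.6$. If $d=2$, then
\[
\theta=\frac{1+2\log(2m(m+1)(m+2))}{m}\leq\frac{1+2\log1440}{8}<2 .
\]
Finally $\beta'=(1-d^{-n})\beta\geq\frac{511}{512}\beta$. Proposition \ref{second} therefore gives
\begin{equation}\label{largem}
\Delta(f,Z)\leq21\,\beta^{-1-\theta}\,\frac dh ,
\end{equation}
and \eqref{goal} follows from $\theta<2$.

Given $\varepsilon>0$, by \eqref{theta} there is an $x_0\geq4$ such that $\theta\leq\varepsilon$ whenever $m\geq x_0d$. In that range we use \eqref{largem}. For $m<x_0d$ the constant in \eqref{minors} is at most $4e^{1+x_0}$. This proves the second assertion.

For the last assertion let $Z$ consist of all eigenvectors, and combine Lemma \ref{compare} with the inequality of arithmetic and geometric means.
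\end{proof}

\section{Auxiliary results}\label{sec:aux}
We prove one lower bound and one upper bound for Gram determinants.

\subsection{A determinant of Taylor coefficients}
For integers $k,q\geq1$ let
\[
\Gamma=\Gamma(k,q):=\{\gamma\in\mathbb N^k\mid\abs\gamma\leq q\},\qquad\text{and write }\gamma_0:=q-\abs\gamma .
\]
The set of tuples $(\gamma_0,\gamma_1,\dots,\gamma_k)$ is invariant under permutations. Hence
\begin{equation}\label{means}
\frac1{\abs\Gamma}\sum_{\gamma\in\Gamma}\gamma_i=\frac q{k+1}\qquad\text{for }0\leq i\leq k .
\end{equation}
By the multinomial theorem, for $y\in\C^k$ and $t>0$,
\begin{equation}\label{multinomial}
\abs{y^\gamma}^2\leq\frac{\gamma_0!\,\gamma!}{q!}\,t^{-\gamma_0}\big(t+\Norm y^2\big)^q .
\end{equation}

\begin{lemma}\label{lower}
Let $V$ be a finite-dimensional hermitian space and $Z$ a finite set. For each $u\in Z$ let $P\mapsto P^{(u)}$ be a linear map $V\to\C[y_1,\dots,y_k]$, and put $\phi_{u,\gamma}(P):=[y^\gamma]P^{(u)}$. Suppose that there are $P_{v,\gamma}\in V$, for $(v,\gamma)\in Z\times\Gamma$, and invertible matrices $J_v\in\C^{k\times k}$ such that
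\begin{equation}\label{expansion}
P_{v,\gamma}^{(u)}(y)=\delta_{uv}\,(J_vy)^\gamma+\text{terms of degree}>\abs\gamma .
\end{equation}
Then the $P_{v,\gamma}$ are linearly independent, and
\[
\prod_{v\in Z}\abs{\det J_v}^{\frac{2q\abs\Gamma}{k+1}}\leq\Gram(P_{v,\gamma})\prod_{v,\gamma}\Norm{\phi_{v,\gamma}}^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi$ be the square matrix with entries $\phi_{u,\gamma'}(P_{v,\gamma})$. Order its rows and columns by $\abs{\gamma'}$ and $\abs\gamma$. By \eqref{expansion} it is block triangular, with one diagonal block for each $v\in Z$ and each $0\leq j\leq q$. This block is the matrix of the substitution $y\mapsto J_vy$ on forms of degree $j$. Triangularizing $J_v$ shows that its determinant is $\det J_v$ to the power $\sum_{\abs\gamma=j}\gamma_1$. By \eqref{means}, the left-hand side of the claim equals $\abs{\det\Phi}^2$. It is nonzero, so the $P_{v,\gamma}$ are independent.

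Choose an orthonormal basis $(Q_i)$ of their span. Then $\abs{\det\Phi}^2=\Gram(P_{v,\gamma})\,\abs{\det(\phi_{u,\gamma'}(Q_i))}^2$. The row of the last matrix that belongs to $\phi_{u,\gamma'}$ has norm at most $\Norm{\phi_{u,\gamma'}}$. Hadamard's inequality concludes the proof.
\end{proof}

\subsection{Large subspaces cannot concentrate}
Let $\Omega$ be a compact space with a probability measure, and let $V\subset L^2(\Omega)$ be a finite-dimensional space of continuous functions. We call $V$ \emph{flat} if an orthonormal basis $(Q_i)$ satisfies $\sum_i\abs{Q_i}^2=\dim V$ everywhere. The sum does not depend on the basis. So $V$ is flat if it is invariant under a group that acts transitively on $\Omega$ and preserves the measure. The use of Jensen's inequality in the next proof is the one familiar from Berezin's inequality \cite{Berezin}.

\begin{lemma}\label{upperGram}
Let $V$ be flat, let $\psi\geq0$ be continuous on $\Omega$, and let $t,q>0$. If $P_1,\dots,P_M\in V$ are linearly independent and $\abs{P_i}^2\leq a_i(t+\psi)^q$ on $\Omega$, then
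\[
\Gram(P_i)\leq\Big(t+\frac{\dim V}M\int_\Omega\psi\Big)^{qM}\,\prod_{i=1}^Ma_i .
\]
\end{lemma}
\begin{proof}
Consider the second inner product $\int P\overline Q\,(t+\psi)^{-q}$, and write $\Gram'$ for its Gram determinants. By Hadamard's inequality $\Gram'(P_i)\leq\prod_ia_i$. The span of the $P_i$ has a basis $Q_1,\dots,Q_M$ that is orthonormal for the first product and orthogonal for the second. Therefore
\[
\frac{\Gram'(P_i)}{\Gram(P_i)}=\prod_{i=1}^M\int\abs{Q_i}^2(t+\psi)^{-q}
\geq\prod_{i=1}^M\Big(t+\int\abs{Q_i}^2\psi\Big)^{-q}
\geq\Big(t+\frac1M\int\psi\sum_{i=1}^M\abs{Q_i}^2\Big)^{-qM}.
\]
The first inequality is Jensen's, for the probability densities $\abs{Q_i}^2$. The second is the inequality of arithmetic and geometric means. Extending the $Q_i$ to an orthonormal basis of $V$ shows that $\sum_{i\leq M}\abs{Q_i}^2\leq\dim V$.
\end{proof}

\section{Proofs of the determinant inequalities}\label{sec:proofs}
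In both proofs the system and the set $Z$ are fixed, and an auxiliary integer $q$ tends to infinity. For each $v\in Z$ choose a form $H_v$ of degree $\abs Z-1$ with $H_v(u)=\delta_{uv}$ for all $u\in Z$; a product of linear forms will do. Let $C$ be an upper bound for all $\abs{H_v}^2$ on $\HS$. The constant $C$ may be very large, but it does not depend on $q$ and it disappears in the limit. This is why we need no information about the position of the points of $Z$.

\subsection{Proof of Proposition \ref{first}}\label{sec:first}
Let $V$ be the space of forms of degree $k:=qb+\abs Z-1$ with the inner product of $L^2(\HS)$. It is flat. Put $\Gamma:=\Gamma(m,q)$ and $M:=\abs Z\abs\Gamma$. Then
\begin{equation}\label{ratio1}
\frac{\dim V}M=\frac{\binom{m+k}m}{\abs Z\binom{m+q}m}\longrightarrow\frac{b^m}{\abs Z}\qquad(q\to\infty).
\end{equation}

For $v\in Z$ choose an orthonormal basis of the image of $\D_vG|_{v^\perp}$, and let $G_v$ be the $m$-tuple of the components of $G$ along this basis. Then $G_v$ vanishes on $Z$, and $\Norm{G_v(x)}\leq\Norm{G(x)}$. The derivative $J_v$ of $z\mapsto G_v(v+z)$ at $0\in v^\perp$ has $\abs{\det J_v}=J(v)$. Define
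\[
P_{v,\gamma}:=H_v\,\langle X,v\rangle^{b\gamma_0}\,G_v^\gamma\in V,\qquad\text{and}\qquad P^{(u)}(z):=P(u+z),\quad z\in u^\perp .
\]
At each $u\in Z$ the factor $G_v^\gamma$ vanishes to order at least $\abs\gamma$. The product of the other two factors has the value $\delta_{uv}$ at $u$. So \eqref{expansion} holds.

Fix $t>0$. By \eqref{multinomial} we have on $\HS$
\[
\abs{P_{v,\gamma}(x)}^2\leq a_\gamma\big(t+\Norm{G(x)}^2\big)^q,\qquad a_\gamma:=C\,\frac{\gamma_0!\,\gamma!}{q!}\,t^{-\gamma_0}.
\]
By \eqref{L2} and \eqref{coeff} we have $\Norm{\phi_{v,\gamma}}^2\leq(\dim V)\,k^{\abs\gamma}/\gamma!$. With \eqref{factorial} this gives
\[
a_\gamma\Norm{\phi_{v,\gamma}}^2\leq C\,(\dim V)\,t^{-\gamma_0}\Big(\frac{ek}q\Big)^{\abs\gamma}.
\]
Now combine Lemmas \ref{lower} and \ref{upperGram}, take logarithms and multiply by $(m+1)/(qM)$. By \eqref{means} we obtain
\begin{multline*}
\frac1{\abs Z}\sum_{v\in Z}\log J(v)^2\leq\frac{(m+1)\log(C\dim V)}q-\log t+m\log\frac{ek}q\\
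+(m+1)\log\Big(t+\frac{\dim V}M\int_\HS\Norm{G(x)}^2\Big).
\end{multline*}
Put $Y:=\frac{b^m}{\abs Z}\int_\HS\Norm{G(x)}^2>0$ and let $q\to\infty$. Since $\dim V$ grows polynomially in $q$, by \eqref{ratio1} the right-hand side tends to
\[
m\log(eb)-\log t+(m+1)\log(t+Y).
\]
For $t=Y/m$ this equals $m\log(e\,c_m\,b\,Y)$, which is the claim.\qed

\subsection{Proof of Proposition \ref{second}}\label{sec:second}
We add a variable $\Lambda$ of weight $d-1$ and put
\[
F(X,\Lambda):=f(X)-\Lambda X .
\]
The $n$ components of $F$ are weighted homogeneous of degree $d$. Let $k:=qd+\abs Z-1$, and let $V=\bigoplus_jV_j$ be the space of weighted homogeneous polynomials of degree $k$. Here $0\leq j\leq k/(d-1)$, and $V_j$ consists of the products $\Lambda^jP_j(X)$ with $P_j$ a form of degree $k-j(d-1)$. Summing binomial coefficients gives, uniformly in $j$,
\begin{equation}\label{dims}
\sum_{i\geq j}\dim V_i=\frac{(k-j(d-1))^n}{n!\,(d-1)}+\cO(k^{n-1}).
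\end{equation}
Put $\Gamma:=\Gamma(n,q)$ and $M:=\abs Z\abs\Gamma$. By \eqref{dims} we have $M/\dim V\to\beta'$. Note that $\beta'<1$ by Lemma \ref{compare}. We write $\tau:=\log(1/\beta')$.

For $r>0$ let $\Omega_r:=\HS\times\{\abs\Lambda=r\}$, with the uniform probability measure. The norm of $P=\sum_j\Lambda^jP_j$ in $L^2(\Omega_r)$ is given by
\[
\Norm P_r^2=\sum_jr^{2j}\int_\HS\abs{P_j}^2 .
\]
The space $V$ is flat on each $\Omega_r$, because $\mathcal U(n)\times\mathcal U(1)$ acts transitively. We write $\Gram_r$ for the corresponding Gram determinants. We use two radii. The radius $2$ encloses all eigenvalues and serves for Lemma \ref{lower}. A small radius $r\leq1$ keeps $F$ small and serves for Lemma \ref{upperGram}.

\medskip\noindent\emph{The polynomials.}
For $u\in Z$ with eigenvalue $\lambda_u$ put
\[
P^{(u)}(z,w):=P(u+z,\lambda_u+w),\qquad(z,w)\in u^\perp\times\C .
\]
The derivative of $F(v+z,\lambda_v+w)$ at $0$ is $J_v(z,w)=(\D_vf-\lambda_vI)z-wv$. Hence $\abs{\det J_v}=\abs{\det B(f,v)}$. As in Section \ref{sec:first}, the polynomials
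\[
P_{v,\gamma}:=H_v\,\langle X,v\rangle^{d\gamma_0}\,F^\gamma\in V
\]
satisfy \eqref{expansion}. For $t>0$ they satisfy $\abs{P_{v,\gamma}}^2\leq a_\gamma(t+\Norm{F(x,\Lambda)}^2)^q$ on $\Omega_r$, with $a_\gamma=C\gamma_0!\,\gamma!\,t^{-\gamma_0}/q!$. The mean of $\Lambda$ is zero, so
\[
\int_{\Omega_r}\Norm{F(x,\Lambda)}^2=h^{-1}+r^2 .
\]

\medskip\noindent\emph{The functionals.}
Write $\gamma=(\alpha,l)\in\mathbb N^m\times\mathbb N$. Then
\[
\phi_{v,\gamma}(P)=\sum_{j\geq l}\binom jl\lambda_v^{j-l}\,[z^\alpha]P_j(v+z).
\]
We have $\abs{\lambda_v}\leq1$ and $\binom jl\leq2^j$, and there are at most $k+1$ terms. The Cauchy-Schwarz inequality, \eqref{L2} and \eqref{coeff} give
\[
\abs{\phi_{v,\gamma}(P)}^2\leq(k+1)(\dim V)\,\frac{k^{\abs\alpha}}{\alpha!}\,\Norm P_2^2 .
\]
Since $\gamma_0!\,l!\leq(q-\abs\alpha)!$, it follows from \eqref{factorial} that the norm of $\phi_{v,\gamma}$ with respect to $\Norm\cdot_2$ satisfies
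\begin{equation}\label{product2}
a_\gamma\Norm{\phi_{v,\gamma}}^2\leq C(k+1)(\dim V)\,t^{-\gamma_0}\Big(\frac{ek}q\Big)^{\abs\alpha}.
\end{equation}

\medskip\noindent\emph{Changing the radius.}
Both inner products make the $V_j$ orthogonal, and on $V_j$ they differ by the factor $(4/r^2)^j$. Passing to the $M$-th exterior power of $V$ we get
\begin{equation}\label{radius}
\Gram_2(P_{v,\gamma})\leq(4/r^2)^{T}\,\Gram_r(P_{v,\gamma}).
\end{equation}
Here $T$ is the sum of the $M$ largest entries of the list in which each $j$ occurs $\dim V_j$ times. Equivalently,
\[
T=\sum_{j\geq1}\min\Big\{M,\sum_{i\geq j}\dim V_i\Big\}.
\]
By \eqref{dims} this is asymptotic to a Riemann sum in $x=j(d-1)/k$, and
\[
\lim_{q\to\infty}\frac T{qM}=\frac d{d-1}\int_0^1\min\Big\{1,\frac{(1-x)^n}{\beta'}\Big\}\,\mathrm dx=\frac d{d-1}\Big(1-\frac n{n+1}(\beta')^{1/n}\Big).
\]
Using $(\beta')^{1/n}\geq1-\tau/n$ we find
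\begin{equation}\label{Tlimit}
\lim_{q\to\infty}\frac{(n+1)T}{qM}\leq\frac d{d-1}(1+\tau).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Apply Lemma \ref{lower} with the norm $\Norm\cdot_2$, then \eqref{radius}, then Lemma \ref{upperGram} on $\Omega_r$, and insert \eqref{product2}. By \eqref{means} the mean of $\gamma_0$ over $\Gamma$ is $q/(n+1)$, and that of $\abs\alpha$ is $mq/(n+1)$. Take logarithms, multiply by $(n+1)/(qM)$ and let $q\to\infty$. With \eqref{Tlimit} and $n+1=m+2$ we obtain
\[
m\log\Delta(f,Z)\leq m\log(ed)-\log t+(m+2)\log\Big(t+\frac{h^{-1}+r^2}{\beta'}\Big)+\frac d{d-1}(1+\tau)\log\frac4{r^2}.
\]
Choose $r^2=1/(mh)$ and $t=1/(mh\beta')$. The right-hand side becomes
\begin{align*}
&m\log(ed)+\log(mh)-\tau+(m+2)\Big(\log\big(1+\tfrac2m\big)-\log h+\tau\Big)+\frac d{d-1}(1+\tau)\log(4mh)\\
&\qquad=m\log\frac{ed}h+mR+m(1+\theta)\tau .
\end{align*}
Dividing by $m$ and exponentiating gives the proposition.\qed

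\section{Lower bounds for the number of steps}\label{sec:steps}
Let $(f_s)$ be a path as in Theorem \ref{homotopy}. By Lemma \ref{compare} and the implicit function theorem, the eigenvectors of the $f_s$ form $\cE$ disjoint piecewise $C^1$ curves. We first show that the condition number cannot grow much within one step.

\begin{lemma}\label{lipschitz}
Along each of these curves the function $s\mapsto\nu(f_s,v_s)^{-2}$ is Lipschitz with constant $9d^2$.
\end{lemma}
\begin{proof}
We omit the index $s$ and choose unit representatives with $\dot v\perp v$. Differentiating $f(v)=\lambda v$ gives
\[
\dot f(v)+(\D_vf-\lambda I)\dot v=\dot\lambda v .
\]
Project this onto $v^\perp$ and onto $v$. By \eqref{derivs} and $\Norm{\dot f}=1$ we get $\Norm{\dot v}\leq\nu$ and $\abs{\dot\lambda}\leq1+d\nu$.

Let $U_0$ be an isometry $\C^m\to v_0^\perp$, and let $U$ solve $\dot U=-v\dot v^*U$. Then $v^*U$ and $U^*U$ are constant. So $U$ is an isometry onto $v^\perp$ for all $s$, and $\Norm{\dot U}\leq\nu$. In this frame $B=U^*(\D_vf)U-\lambda I$, and \eqref{derivs} yields
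\[
\Norm{\dot B}\leq2d\nu+d+d(d-1)\nu+1+d\nu=d+1+d(d+2)\nu .
\]
The smallest singular value $\sigma=1/\nu$ of $B$ is Lipschitz, with $\abs{\dot\sigma}\leq\Norm{\dot B}$ almost everywhere. Moreover $\sigma\leq\Norm B\leq d+1$. Hence the derivative of $\sigma^2$ is at most $2(d+1)^2+2d(d+2)\leq9d^2$ in absolute value.
\end{proof}

\begin{proof}[Proof of Theorem \ref{homotopy}]
Consider a subdivision that satisfies \eqref{steps}. By Lemma \ref{lipschitz} and $9d^2\delta\leq\frac12$, we have $\nu(f_s,v_s)^2\leq2\nu(f_{s_i},v_{s_i})^2$ on $[s_i,s_{i+1}]$. So the integral of $\nu^2$ over each step is at most $2\delta$, and
\[
K_\delta(v)\geq\frac1{2\delta}\int_0^L\nu(f_s,v_s)^2\,\mathrm ds .
\]
For each $s$ the set $\{v_s\mid v\in Z\}$ consists of $\beta\cE$ regular eigenvectors of $f_s$. By Theorem \ref{main}, the mean of $\nu^2$ over this set is at least $\beta^3N/(250nd)$. This proves the first assertion.

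The proof of \cite[Theorem 5.5]{Breiding} shows that each step of EALH has length at most $1/(100d^2\sqrt n\,\mu^2)$, where $\mu$ is taken at the exact h-eigenpair at the beginning of the step. Since $\nu\leq\mu$, its subdivision satisfies \eqref{steps} with $\delta=1/(100d^2\sqrt n)$. Now take $\beta=1$ and use Lemma \ref{compare} (2).
\end{proof}

\begin{rem}
The algorithm LVEALH of \cite{Breiding} starts from a uniform $g$ and a uniform h-eigenpair of $g$. The expected length of its path is $\pi/2$. By Theorem \ref{homotopy} it makes at least $\pi dN/(10\sqrt n)$ iterations in expectation on \emph{every} nondegenerate input. For fixed $n$ this has the same order $dN$ as the upper bound of \cite{Breiding} for random inputs.
\end{rem}

\begin{rem}
Longer steps are possible if the step size is based on the length of the path in the condition metric \cite{Shub}. This length is at least $\int_0^L\nu(f_s,v_s)\,\mathrm ds$. Since Theorem \ref{main} bounds a geometric mean, the average of this integral over the $\cE$ curves is at least $L\sqrt{N/(250nd)}$, again for every path as in Theorem \ref{homotopy}.
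\end{rem}

\section{Proof of Proposition \ref{sharp}}\label{sec:sharp}
(1) The system has no h-eigenpair with $\eta=0$. Setting $\eta=1$ gives the equations $v_i^d=\sqrt n\,v_i$, so there are exactly $d^n-1$ h-eigenpairs. Normalize one of them to $\Norm v=1$, and let $k$ be the size of the support of $v$. The nonzero entries of $v$ have modulus $k^{-1/2}$. Hence $\lambda=\eta^{d-1}$ satisfies $\abs\lambda^2=n^{-1}k^{1-d}\geq n^{-d}$.

The matrix $\D_vf-\lambda I$ is diagonal, with entries $(d-1)\lambda$ on the support of $v$ and $-\lambda$ elsewhere. It maps $v^\perp$ to itself, and its singular values are at least $\abs\lambda$. Also $(d-1)\abs\eta^{d-2}\geq\abs\lambda$, because $\abs\eta\leq1$. So the restriction of \eqref{jacobian} to $v^\perp\times\C$ has an inverse of norm at most $1/\abs\lambda$, and $f$ is nondegenerate. Preimages that are orthogonal to the kernel have minimal norm. Therefore $\mu^2\leq\abs\lambda^{-2}\leq n^d$. Finally, $n^d\leq d!\,h$.

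\medskip
(2) Let $f$ be standard complex Gaussian in $\cH^n$. We use the following special case of the integration formula in \cite[Lemma 6.1]{Breiding}, which goes back to \cite{BrBu}. If $\Xi\geq0$ is a measurable function of the singular values of an $m\times m$ matrix, then
\begin{equation}\label{KR}
\mean_f\sum_v\Xi(B(f,v))=\frac1{m!}\mean_{W,\lambda}\;\Xi(\sqrt d\,W-\lambda I)\,\abs{\det(\sqrt d\,W-\lambda I)}^2 .
\end{equation}
The sum runs over the eigenvectors of $f$, and $W\in\C^{m\times m}$ and $\lambda\in\C$ are independent standard complex Gaussians.

For $\Xi(B)=\Norm{B^{-1}}^2$ the integrand on the right is $\Norm{\adj(\sqrt d\,W-\lambda I)}^2$. The entries of the adjugate are polynomials in $\lambda$, and $\mean\lambda^j=0$ for $j\geq1$. By Jensen's inequality in $\lambda$, the expectation is at least $d^{m-1}\mean\Norm{\adj W}^2$.

Let $x_1\geq\dots\geq x_m$ be the eigenvalues of $WW^*$, so that $\Norm{\adj W}^2=x_1\cdots x_{m-1}$. Recall that the squared singular values of a standard complex Gaussian $k\times(k+l)$ matrix have a density proportional to $\prod_ix_i^le^{-x_i}\prod_{i<j}(x_i-x_j)^2$ \cite{Edelman}. It follows that the differences $y_i=x_i-x_m$, $i<m$, have a density proportional to $\prod_iy_i^2e^{-y_i}\prod_{i<j}(y_i-y_j)^2$. So they are distributed as the squared singular values of a Gaussian $(m-1)\times(m+1)$ matrix. By the Cauchy-Binet formula,
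\[
\mean\Norm{\adj W}^2\geq\mean\,y_1\cdots y_{m-1}=\binom{m+1}2(m-1)!=\frac{(m+1)!}2 .
\]
This also holds for $m=1$, where the product is empty. Since $\cE\leq2d^m$, formula \eqref{KR} gives
\[
\mean_f\frac1\cE\sum_v\Norm{B(f,v)^{-1}}^2\geq\frac{d^{m-1}\,n}{2\cE}\geq\frac n{4d}.
\]
The function under the expectation is homogeneous of degree $-2$ in $f$. The norm and the direction of $f$ are independent, and $\mean\Norm f^{-2}=1/(N-1)$. So the expectation over $\HS(\cH^n)$ is at least $n(N-1)/(4d)$. The claim follows from Lemma \ref{compare}.

\medskip
(3) The system $f=\sqrt{d/m}\,X_1^{d-1}(0,X_2,\dots,X_n)$ has norm one. It has the eigenvector $e_1$ with $B(f,e_1)=\sqrt{d/m}\,I$, so $\nu(f,e_1)^2=m/d$. Take $Z=\{e_1\}$, so that $\beta=1/\cE$. For fixed $n$ and $d\to\infty$, the quantity $\beta^aN/(nd)$ has order $d^{m(1-a)-1}$. If $a<1$, its ratio to $m/d$ tends to infinity.\qed

\end{document}
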